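# Few Confounding Vertices Imply Shallow Branching and Low Sherali–Adams Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex of an LP relaxation is confounding if it is better than every integral solution. Lindgren, Dimakis, and Klivans showed that $M$ confounding vertices can be removed with $M$ branchings. We ask how deep the branching must be, and how many Sherali–Adams levels achieve the same effect. For general integer programs both answers are $M$. We show that sparse constraints make them exponentially smaller. For every graphical model with $n$ variables and factors of size $k$, and every 0-1 program with $k$ variables per constraint, both are $O(k\log n\log^2 M)$, whatever the weights. For Ising models the worst case of both is $\Theta(\log M)$. This follows from an analogue of Gilmer's theorem on union-closed families: some variable removes a constant fraction of the confounding singleton marginals, whichever value it is given. Logarithmic depth does not extend to all sparse programs. We construct programs with four variables per constraint that need depth $\Omega(\log^2 M/\log\log M)$.

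## 1 Introduction

MAP inference asks for a labeling of highest probability in a graphical model. For an Ising model on a graph $G=(V,E)$, this means maximizing $\sum_i\theta_ix_i+\sum_{ij}W_{ij}x_ix_j$ over $x\in\{0,1\}^V$. The standard relaxation optimizes over the *local polytope*:

$$
\begin{aligned}
\max_q\quad &\sum_{i\in V}\theta_iq_i+\sum_{ij\in E}W_{ij}q_{ij}\\
\text{s.t.}\quad &0\le q_i\le 1 &&\forall i\in V,\\
&\max\{0,q_i+q_j-1\}\le q_{ij}\le\min\{q_i,q_j\} &&\forall ij\in E.
\end{aligned}\tag{1}
$$

Lindgren, Dimakis, and Klivans [9] call a vertex **confounding** if its value exceeds that of the best integral point. They prove that branch-and-bound solves any 0-1 program with $M$ confounding vertices after at most $M$ branchings. They give no such guarantee for methods that tighten the relaxation, because a cut can create new confounding vertices. Yet in their experiments a single cycle inequality, like a single branching, appears to remove many confounding vertices at once.

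This suggests a structural question. *If a relaxation has few confounding vertices, must a low level of the Sherali–Adams hierarchy be exact? Must there even be a shallow branch-and-bound tree?*

The bound that follows from [9] is $M$ in both cases, and it cannot be improved in general. Consider maximizing $-\sum_i x_i$ over $\{x\in[0,1]^n:\sum_i x_i\ge\frac12\}$. The confounding vertices are the $n$ unit vectors scaled by $\frac12$, and $n$ levels are needed [8; 4, Theorem 6]. However, this example has a constraint involving every variable. We show that without dense constraints, the answer to both questions is yes.

**Our contributions:**

- For any 0-1 program with at most $k$ variables per constraint, and any graphical model with factors of size at most $k$, we give an exact branch-and-bound tree of depth $O(k\log n\log^2M)$. The same number of Sherali–Adams levels is exact. The bound does not depend on the weights, the alphabets, or the number of constraints. We also show that every $O(k\log M)$ levels halve a bound on the integrality gap.

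- For Ising models we improve the depth to $O(\log M)$, which is optimal for both branching and Sherali–Adams. In particular, if there are polynomially many confounding vertices, then consistency on clusters of $O(\log n)$ variables gives the exact MAP value, on any graph.

- We construct sparse programs with at most $n$ confounding vertices that need depth $\Omega(\log^2n/\log\log n)$. So for constant $k\ge4$ and polynomial $M$, our general depth bound is within a factor $O(\log n\log\log n)$ of the truth.

These results concern the strength of relaxations and do not improve the running time in [9]. Our trees are chosen with knowledge of the confounding vertices. The Sherali–Adams relaxation requires no such choice.

## 2 Background and Related Work

The closest work is [9], which extends a result of Dimakis, Gohari, and Wainwright on LP decoding [5]. Both papers bound the number of LP calls. We know of no earlier bound on depth or rank that is sublinear in $M$.

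The Sherali–Adams hierarchy [17] is exact at a level determined by the treewidth [18]. For Ising models, finer conditions on the graph and on the signs of the weights appear in [19, 14]. For stable set inequalities, Lovász and Schrijver [11] bound the lift-and-project rank in terms of the additive integrality gap of an integral objective. Our condition restricts neither the graph, the signs, nor the size of the gap.

Cornuéjols and Dubey [4] compare branching with lift-and-project. They show that $r$ levels are at least as strong as any tree of depth $r$, which is our Lemma 3. They also show that trees of linear *size* can coexist with linear rank, even with two variables per constraint. Thus our results cannot be deduced from the existence of a small tree.

Our proofs use several known ideas. Testing the majority labeling comes from the halving algorithm in learning theory [10, 7]. Using an equilibrium to obtain a balanced family of tight constraints is in the spirit of Scarf's lemma [16]. The Ising bound uses Gilmer's entropy method [6], which shows that a nontrivial union-closed family has an element in a constant fraction of its sets. That method was sharpened in [1, 2, 15], and Chase and Lovett [2] extended it to approximately union-closed families. The supports of confounding vertices need not be union-closed, and Section 4 supplies a substitute for this property.

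## 3 Provably Shallow Integer Programming

We maximize $c^Tq$ over a polytope $P$ of one of two kinds.

- **Sparse programs.** Here $P=\{q\in[0,1]^n:Aq\le b\}$ contains an integral point, and each row of $A$ has at most $k$ nonzero entries. A point *gives variable $i$ the label* $a\in\{0,1\}$ if $q_i=a$.
- **Graphical models.** Here $P$ is the local polytope of a model with $n$ variables, finite alphabets, and factors of size at most $k$. A point consists of consistent distributions $q_i$ and $q_F$ for the variables and factors. It gives variable $i$ the label $a$ if $q_i(a)=1$.

We call both kinds *$k$-local*, with $k\ge1$. Problem (1) is an instance with $k=2$.

A point is integral if it labels every variable. Let $\mathrm{OPT}$ be the best integral value, and let $V_C$ be the set of vertices of value greater than $\mathrm{OPT}$. The *pattern* $S(q)$ records the label of each variable, with a star for variables that have none. From now on

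$$M=|S(V_C)|\le|V_C|,$$

as in [9], and we assume $M\ge1$. For Ising models, $M$ is the number of confounding singleton marginals.

*Clamping* a variable to a label restricts $P$ to a face, possibly empty. A *branching tree* chooses a variable at each internal node and has one child for each label. Each node thus has a face of $P$. The tree is *exact* if no leaf face contains a confounding vertex, or equivalently, if every leaf LP has value at most $\mathrm{OPT}$. The *depth* of an instance is the least depth of an exact tree.

For a program, level $r$ of the Sherali–Adams hierarchy multiplies the constraints by products of at most $r$ terms $q_i$ or $1-q_i$, and then linearizes. For a graphical model, it asks for consistent distributions on all sets of at most $k+r$ variables. The *rank* of an instance is the first level whose value is $\mathrm{OPT}$.

**Theorem 1.** *Every $k$-local instance satisfies*
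$$\mathrm{rank}\le\mathrm{depth}\le 1+2k\lceil\log_2 2n\rceil\lceil\log_2 2M\rceil\ln M.$$

If we only want to shrink the gap, the dependence on $n$ disappears.

**Theorem 2.** *Suppose a $k$-local instance has LP value $\mathrm{OPT}+g$. For every integer $j\ge0$, some tree of depth $r\le j(1+2k\ln M)$ has all leaf values at most $\mathrm{OPT}+2^{-j}g$. The value of level $r$ obeys the same bound.*

Theorem 2 does not imply Theorem 1, since confounding vertices can exceed $\mathrm{OPT}$ by amounts of very different sizes.

### 3.1 Proof of Theorem 1

Write $P$ using equations and inequalities $a_e^Tq\le b_e$. For a program, the inequalities are the rows of $A$ and the box constraints. For a graphical model, they are the nonnegativity constraints. Each inequality has a *scope* $N_e$ of at most $k$ variables.

Given an integral point $z$ with labels $z_i$, let $D(q)$ be the set of variables $i$ to which $q$ does not give the label $z_i$. This set depends only on $S(q)$. Locality means that for $q\in P$,

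$$D(q)\cap N_e=\emptyset\quad\Longrightarrow\quad a_e^Tq=a_e^Tz.\tag{2}$$

**Definition.** A variable *$\varepsilon$-splits* a nonempty set of patterns if each of its labels occurs in at most a $1-\varepsilon$ fraction of them.

Suppose we want to remove a set $\mathcal C\subseteq V_C$, and at every node we can $\varepsilon$-split the patterns of its surviving members. At depth $d$, at most $(1-\varepsilon)^dM$ patterns survive. Hence $\mathcal C$ is removed by a tree of depth at most

$$1+\varepsilon^{-1}\ln M.\tag{3}$$

We need three lemmas. In the last two, $P'$ is a face obtained by clamping.

**Lemma 3.** *The value of level $r$ is at most the largest leaf value of any tree of depth at most $r$.*

**Lemma 4.** *Let $\mathcal C$ be a nonempty set of vertices of $P'$, and let $0<\varepsilon\le1/k$. If no variable $\varepsilon$-splits $S(\mathcal C)$, then there is an integral $z\in P'$ such that each variable lies in $D(v)$ for less than an $\varepsilon$ fraction of the patterns $S(v)\in S(\mathcal C)$.*

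**Lemma 5.** *Let $z\in P'$ be integral, and let $v_1,\dots,v_m\in P'$ be confounding vertices, with repetitions allowed. Suppose each variable lies in at most $t$ of the sets $D_j=D(v_j)$. Then there are a confounding vertex $v\in P'$ and a set $J\subseteq[m]$ such that*

1. *$D(v)\subseteq\bigcup_{j\in J}D_j$, and*
2. *every $J'\subseteq J$ with $D(v)\subseteq\bigcup_{j\in J'}D_j$ has $|J'|\ge m/(kt)$.*

The theorem follows because a few random sparse sets are unlikely to cover any $D(v)$ in this way.

*Proof of Theorem 1.* The first inequality is Lemma 3. For the second, set
$$t=\lceil\log_22n\rceil,\qquad s=\lceil\log_22M\rceil,\qquad m=kts,\qquad\varepsilon=\frac1{2m}.$$
By (3), it suffices to $\varepsilon$-split $S(V_C\cap P')$ whenever this set is nonempty. Suppose that is impossible, and take $z$ from Lemma 4.

Draw $m$ patterns independently and uniformly from $S(V_C\cap P')$. Let $v_1,\dots,v_m$ be confounding vertices with these patterns. The sets $D_j=D(v_j)$ are independent, and each contains any given variable with probability less than $\varepsilon$. The probability that some variable lies in more than $t$ of them is at most
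$$n(m\varepsilon)^{t+1}\le\tfrac14.$$

Call a sequence of distinct indices $j_1,\dots,j_s$ *greedy for a set $D\subseteq[n]$* if, for each $\ell\le s$, the set
$$D\setminus(D_{j_1}\cup\dots\cup D_{j_{\ell-1}})$$
is nonempty and its smallest element lies in $D_{j_\ell}$. Fix $D$ and the sequence, and reveal $D_{j_1},D_{j_2},\dots$ in order. Each new set must contain an element determined by the earlier ones, so the sequence is greedy with probability at most $\varepsilon^s$. There are at most $M$ sets $D(v)$ with $v\in V_C$. The probability that any of them has a greedy sequence is therefore at most
$$M(m\varepsilon)^s\le\tfrac12.$$

Fix an outcome in which neither event occurs. Lemma 5 gives a confounding vertex $v$ and a set $J$ whose members cover $D(v)$, although no $s-1$ of them do. Repeatedly choose a member of $J$ that covers the smallest uncovered element of $D(v)$. This continues for at least $s$ steps and produces a greedy sequence, a contradiction. ∎

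*Proof of Lemma 3.* A level-$r$ solution assigns a weight $\pi_\rho\ge0$ to each labeling $\rho$ of at most $r$ variables, with $\pi_\emptyset=1$. When $\pi_\rho>0$, conditioning on $\rho$ gives a point $q^\rho\in P$ that satisfies these clamps. For $|\rho|<r$ and a variable $i$ outside $\rho$,
$$\pi_\rho\,(1,q^\rho)=\sum_a\pi_{\rho,\,i=a}\,(1,q^{\rho,\,i=a}),$$
where terms of weight zero are omitted. Applying this identity down the tree writes $q^\emptyset$ as a convex combination of points in leaf faces. ∎

*Proof of Lemma 4.* Each variable $i$ has a label $z_i$ that occurs in more than a $1-\varepsilon$ fraction of the patterns. These labels agree with the clamps. In a graphical model, every labeling gives a point of $P$. In a program, less than a $k\varepsilon\le1$ fraction of the patterns differ from $z$ somewhere on a given scope $N_e$. Some vertex therefore agrees with $z$ on $N_e$, so $z$ satisfies inequality $e$. ∎

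*Proof of Lemma 5.* Consider the inequalities that are strict at $z$. There is at least one, since $P$ is bounded and has more than one point. For each such $e$ and each $j\in[m]$, put
$$R_{ej}=\frac{a_e^T(v_j-z)}{b_e-a_e^Tz}\le1,\qquad T_{ej}=\begin{cases}1&\text{if }N_e\cap D_j\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$
Define a game in which one player chooses $e$ to maximize $R_{ej}$, and the other chooses $j$ to minimize $T_{ej}$. By Nash's theorem [12], there are probability vectors $y$ and $\lambda$ such that

- $y$ is supported on indices attaining $\alpha=\max_e(R\lambda)_e$, and
- $\lambda$ is supported on indices attaining $\gamma=\min_j(y^TT)_j$.

Each row of $T$ has at most $kt$ ones, so averaging over $j$ gives $\gamma\le kt/m$.

Let $J$ be the support of $\lambda$, and let $d=\sum_j\lambda_j(v_j-z)$. Then $c^T(z+d)>\mathrm{OPT}\ge c^Tz$, so $c^Td>0$. The ray from $z$ in direction $d$ satisfies all equations of $P$ and all inequalities tight at $z$. Since $P$ is bounded, $\alpha>0$. Also $\alpha\le1$. It follows that
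$$p=z+d/\alpha$$
lies in $P$ and has $c^Tp\ge c^T(z+d)>\mathrm{OPT}$. Every inequality in the support of $y$ is tight at $p$.

Let $v$ be a best vertex of the smallest face of $P$ containing $p$. Then $v$ is confounding. If $i\notin\bigcup_{j\in J}D_j$, then $p$ gives $i$ the label $z_i$. This condition defines a face, so $v$ satisfies it too. This proves the first claim. It also shows that $v\in P'$, since no clamped variable lies in any $D_j$.

Each inequality $e$ in the support of $y$ is tight at $v$ and strict at $z$. By (2), $N_e$ meets $D(v)$. If $J'\subseteq J$ covers $D(v)$, then each such $e$ has $T_{ej}=1$ for some $j\in J'$. Therefore
$$1=\sum_ey_e\le\sum_{j\in J'}(y^TT)_j=\gamma|J'|\le\frac{kt}{m}|J'|.\qquad∎$$

### 3.2 Proof of Theorem 2

Consider a node with LP value at most $\mathrm{OPT}+g'$, where $g'>0$. Let $\mathcal C$ be its vertices of value greater than $\mathrm{OPT}+g'/2$. We claim that $S(\mathcal C\cap P')$ can be $\frac1{2k}$-split at every descendant face $P'$ where it is nonempty.

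Otherwise, take $z$ from Lemma 4. Choose one vertex of $\mathcal C\cap P'$ for each pattern, and let $\bar v$ be their average. For each inequality $e$, at least half of the chosen vertices agree with $z$ on $N_e$. By (2),
$$a_e^T(\bar v-z)\le\tfrac12(b_e-a_e^Tz).$$
Thus $2\bar v-z\in P'$. Its value exceeds $\mathrm{OPT}+g'$, a contradiction.

By (3), a further depth of at most $1+2k\ln M$ replaces $g'$ by $g'/2$. Repeat $j$ times and apply Lemma 3. ∎

## 4 Confounding Vertices of Ising Models

We return to Problem (1). Its vertices are half-integral [13], so we identify a pattern with a vector $x\in\{0,\frac12,1\}^V$ of singleton marginals.

We also use the vertex characterization in [9, Theorem 6]. It says that a half-integral point of (1) is a vertex exactly when each component of the subgraph induced by its fractional nodes has a cycle with an odd number of edges satisfying $q_{ij}=0$.

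**Theorem 6.** *Let $\tau\ge\mathrm{OPT}$, and let $\mathcal S$ be the set of singleton marginals of the vertices of (1) with value greater than $\tau$. If $\mathcal S$ is nonempty, then some variable $\frac1{1000}$-splits it.*

A face obtained by clamping is the local polytope of a smaller Ising model, whose integral optimum is no larger. So Theorem 6 applies at every node, with the original optimum as the threshold. From (3) and Lemma 3 we obtain the following.

**Corollary 7.** *Every Ising model satisfies $\mathrm{rank}\le\mathrm{depth}\le1+1000\ln M$.*

Read in reverse, the corollary turns any Sherali–Adams lower bound into a count of vertices. An Ising model of rank $r\ge1$ has at least $e^{(r-1)/1000}$ confounding vertices. We have not optimized the constant, and it is too large to account numerically for the 12-node experiments in [9].

### 4.1 Proof of Theorem 6

Suppose no variable $\frac1{1000}$-splits $\mathcal S$, and take $z$ from Lemma 4. Exchanging the two labels of a variable is an affine symmetry of the local polytope. It preserves the form of the objective up to a constant, which we absorb into $\tau$. We may therefore assume that $z=0$, and then $\tau\ge0$.

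For $x\in\mathcal S$, write
$$U(x)=\{i:x_i=1\},\qquad D(x)=\{i:x_i>0\}.$$
Each variable lies in $D(x)$ for less than a $\frac1{1000}$ fraction of the $x\in\mathcal S$.

For $A\subseteq V$, define
$$\psi(A)=\sum_{i\in A}\theta_i+\sum_{\substack{ij\in E\\ i,j\in A}}\max\{W_{ij},0\},\qquad\Psi(A)=\max_{Y\subseteq A}\psi(Y),\qquad\delta(A)=\Psi(A)-\psi(A).$$
The function $\psi$ is supermodular. The function $\Psi$ is monotone with $\Psi(\emptyset)=0$, and $\delta\ge0$. Every feasible $q$ has $W_{ij}q_{ij}\le\max\{W_{ij},0\}\min\{q_i,q_j\}$. Hence

$$\psi(U(x))+\psi(D(x))>2\tau\qquad\text{for all }x\in\mathcal S.\tag{4}$$

We will find one fixed set $C$ whose value is large enough to pay for adding eight sampled sets $U(x)$, or eight sampled sets $D(x)$. Each resulting union is encoded by just two members of $\mathcal S$. But unions of eight sparse random sets have too much entropy for such an encoding. The following lemmas make this precise.

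**Lemma 8.** *For all $A,A'\subseteq V$:*

1. *$\Psi(A\cup A')+\Psi(A\cap A')\ge\Psi(A)+\Psi(A')$.*
2. *$\delta(A\cup A')\le\delta(A)+\delta(A')$.*
3. *If a random set $D$ contains each element with probability at most $p$, then $\mathbb E\,\Psi(A\cap D)\le p\,\Psi(A)$.*

**Lemma 9.** *If $\Psi(B)>2\delta(B)+3\tau$, then the indicator vector of $B$ equals $x+x'$ for some $x,x'\in\mathcal S$. In particular, there are at most $|\mathcal S|^2$ such sets $B$.*

**Lemma 10.** *Let $\beta>0$. Suppose a random set $D$ always has $\Psi(D)\ge\beta$ and contains each element with probability at most $\frac1{500}$. Then for every probability vector $w$ on $V$, there is a set $C$ with*
$$\delta(C)=0,\qquad\Psi(C)\ge32\beta,\qquad w(C)\le0.15.$$

The last lemma is Sawin's sharp form of Gilmer's inequality. We write $H$ for entropy and $h$ for the binary entropy function, both in nats.

**Lemma 11** ([15, Theorem 2])**.** *Let $A,A'$ be independent, identically distributed subsets of a finite set, containing each element with probability at most $p$, where $0<p\le(3-\sqrt5)/2$. Then*
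$$H(A\cup A')\ge\frac{h(2p-p^2)}{h(p)}\,H(A).$$

Apply Lemma 11 three times, starting from $p=0.002$. For eight independent copies of $A$ the ratios telescope, giving

$$H(A_1\cup\dots\cup A_8)\ge\frac{h(1-0.998^8)}{h(0.002)}\,H(A)\ge5.6\,H(A).\tag{5}$$

Here the numerator exceeds $0.0815$ and the denominator is less than $0.0145$.

*Proof of Theorem 6.* Put $N=|\mathcal S|$. The sets $D(x)$ are nonempty, so some variable occurs in at least a $1/N$ fraction of them. Thus $N>1000$.

Let $\beta$ be an attained median of the values $\Psi(D(x))$. Then both
$$\mathcal S^-=\{x\in\mathcal S:\Psi(D(x))\le\beta\}\quad\text{and}\quad\mathcal S^+=\{x\in\mathcal S:\Psi(D(x))\ge\beta\}$$
have at least $N/2$ members. By (4), $\beta>\tau\ge0$. For a uniform member $x$ of either set, each variable lies in $D(x)$ with probability at most $\frac1{500}$.

Let $X$ be uniform on $\mathcal S^-$, and define
$$w_i=H(X_i\mid X_1,\dots,X_{i-1})/H(X).$$
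By the chain rule, $w$ is a probability vector. Apply Lemma 10 to $w$ and to $D(x)$ with $x$ uniform on $\mathcal S^+$. This gives a fixed set $C$. As in the proof of Shearer's inequality [3], the chain rule and the fact that conditioning reduces entropy give

$$H(X_{V\setminus C})\ge(1-w(C))H(X)\ge0.85\ln(N/2)\ge0.85\cdot0.89\ln N.\tag{6}$$

Let $X^1,\dots,X^8$ be independent copies of $X$, and put
$$B_U=C\cup\bigcup_{j=1}^8U(X^j),\qquad B_D=C\cup\bigcup_{j=1}^8D(X^j).$$
For $x\in\mathcal S^-$, monotonicity of $\Psi$ and (4) give $\delta(U(x))+\delta(D(x))<2(\beta-\tau)$. By Lemma 8(2), both $B=B_U$ and $B=B_D$ have $\delta(B)<16(\beta-\tau)$. Therefore
$$2\delta(B)+3\tau<32\beta\le\Psi(C)\le\Psi(B).$$
By Lemma 9, each of $B_U$ and $B_D$ takes at most $N^2$ values. So $H(B_U)+H(B_D)\le4\ln N$.

On the other hand, the sets $U(X)\setminus C$ and $D(X)\setminus C$ together determine $X_{V\setminus C}$. Applying (5) to each of them, and then (6), gives
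$$H(B_U)+H(B_D)\ge5.6\,H(X_{V\setminus C})>4.2\ln N.$$
This is a contradiction. ∎

*Proof of Lemma 8.* For the first claim, let $Y\subseteq A$ and $Y'\subseteq A'$ attain $\Psi(A)$ and $\Psi(A')$. Then
$$\psi(Y)+\psi(Y')\le\psi(Y\cup Y')+\psi(Y\cap Y')\le\Psi(A\cup A')+\Psi(A\cap A').$$

For the second, every set $Y$ satisfies
$$\psi(Y\cup A)\ge\psi(Y)+\psi(A)-\psi(Y\cap A)\ge\psi(Y)-\delta(A).$$
Start from a set $Y\subseteq A\cup A'$ attaining $\Psi(A\cup A')$, and add first $A$ and then $A'$. This gives $\psi(A\cup A')\ge\Psi(A\cup A')-\delta(A)-\delta(A')$.

For the third, let $g_i=\Psi(A\cap[i])-\Psi(A\cap[i-1])$ for $i\in A$. These increments are nonnegative and sum to $\Psi(A)$. By the first claim, the corresponding increments inside $A\cap D$ are no larger. Hence $\Psi(A\cap D)\le\sum_{i\in A\cap D}g_i$, and we take expectations. ∎

*Proof of Lemma 9.* Call an edge *repulsive* if $W_{ij}<0$. Let $B_0$ be the union of the components of $G[B]$ that contain a cycle with an odd number of repulsive edges. In each remaining component, sort the nodes by the parity of the number of repulsive edges on a path from a fixed root. This partitions $B\setminus B_0$ into sets $B_1$ and $B_2$. The repulsive edges within $B\setminus B_0$ are exactly the edges between $B_1$ and $B_2$.

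No edge of positive weight joins two of the three parts, so
$$\psi(B)=\psi(B_0)+\psi(B_1)+\psi(B_2).$$
Since $B_2$ spans no repulsive edge, $\psi(B_2)$ is the value of an integral point. Thus $\psi(B_2)\le\tau$. Also
$$\psi(B_1)=\psi(B)-\psi(B_0\cup B_2)\ge-\delta(B).$$

Set $q_i=\frac12$ on $B_0$, $q_i=1$ on $B_1$, and $q_i=0$ elsewhere. Set $q_{ij}=\frac12$ on the non-repulsive edges inside $B_0$, $q_{ij}=1$ on the edges inside $B_1$, and $q_{ij}=0$ elsewhere. No edge joins $B_0$ to $B_1$, so $q$ is feasible. It is a vertex by the characterization quoted above. Its value is
$$\tfrac12\psi(B_0)+\psi(B_1)=\tfrac12\big(\psi(B)+\psi(B_1)-\psi(B_2)\big)\ge\tfrac12\big(\Psi(B)-2\delta(B)-\tau\big)>\tau.$$
So its singleton marginals form a vector $x\in\mathcal S$. Exchanging $B_1$ and $B_2$ gives $x'\in\mathcal S$, and $x+x'$ is the indicator vector of $B$. ∎

*Proof of Lemma 10.* Start with $C=\emptyset$. While $\Psi(C)<32\beta$, Lemma 8(3) gives
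$$\mathbb E\left[w(D)+\frac{\Psi(C\cap D)}{32\beta}\right]\le0.004.$$
So some outcome has $w(D)\le0.004$ and $\Psi(C\cap D)\le0.128\beta$. Choose $Y\subseteq D$ with $\psi(Y)=\Psi(D)$, and replace $C$ by $C\cup Y$.

We have $\delta(Y)=0$ and $\Psi(Y)\ge\beta$. By Lemma 8(2), the step preserves $\delta(C)=0$. By Lemma 8(1), it increases $\Psi(C)$ by at least $0.872\beta$. The process therefore stops within 37 steps, with $w(C)\le0.148$. ∎

## 5 Lower Bounds

The usual clique example [8] shows that Corollary 7 has the right order.

**Theorem 12.** *There are Ising models with arbitrarily large $M$ and rank greater than $\log_2M-2$.*

*Proof.* Take the complete graph on $n\ge3$ nodes, with $\theta_i=1$ and $W_{ij}=-2n$. Then $\mathrm{OPT}=1$. A vertex with some $q_{ij}\ge\frac12$ has value at most $0$, so a confounding vertex has all $q_{ij}=0$. If it had some $q_i=1$, all other marginals would vanish and its value would be $1$. Its singleton marginals thus form a nonzero vector in $\{0,\frac12\}^n$, so $M<2^n$. Every triangle gives a confounding vertex, so $M$ grows with $n$.

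On each set of at most $n-1$ variables, give every unit vector probability $\frac1{n-1}$ and give the zero vector the remainder. These distributions are consistent and have value $\frac n{n-1}>1$. So level $n-3$ is not exact, and the rank is at least $n-2$. ∎

Other sparse programs can need almost quadratically more depth.

**Theorem 13.** *For infinitely many $n$, there is a 0-1 program with $n$ variables, at most four variables per constraint, and at most $n$ confounding vertices, whose depth is $\Omega(\log^2n/\log\log n)$.*

By (3), Theorem 6 therefore fails for these programs with any constant in place of $\frac1{1000}$. We do not know whether the factor $\log n$ in Theorem 1 can be removed. We also do not know whether Theorem 13 holds for rank, or for local polytopes with larger alphabets.

### 5.1 Proof of Theorem 13

We build a switch that selects one of $m$ subproblems, and then nest these switches. An ordinary switch would create confounding vertices that combine solutions of several subproblems, so their numbers would multiply. Ours replaces all such combinations by one confounding vertex for each set of subproblems.

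Fix $m\ge3$. List the subsets of $[m]$ with at least two elements as $A_1,\dots,A_N$, in nondecreasing order of size, and put $\eta=1/(2N)$. The switch $Q$ has variables $s_{b,t}$ for $b\in[m]$ and $0\le t\le N$. Its constraints, for $1\le t\le N$, are

$$
\begin{aligned}
&s_{b,0}\ge0,\qquad s_{b,t}\ge(1-\eta)s_{b,t-1}&&\forall b,\\
&s_{b,t}=s_{b,t-1}&&\forall b\notin A_t,\\
&s_{b,t}-s_{b,t-1}=s_{b',t}-s_{b',t-1}&&\forall b,b'\in A_t,\\
&s_{b,N}+s_{b',N}\le1&&\forall b\ne b'.
\end{aligned}\tag{7}
$$

Let $u_t(s)$ be the common difference in the third line. Let $f_b\in Q$ have $s_{b,t}=1$ for all $t$ and zeros elsewhere. Let $p_t\in Q$ have $s_{b,t'}=\frac12$ for $b\in A_t$ and $t'\ge t$, and zeros elsewhere.

**Lemma 14.** *The set $Q$ lies in the unit cube, and its integral points are $0,f_1,\dots,f_m$. Every other vertex either is one of $p_1,\dots,p_N$, or has $u\ne0$ with its last nonzero entry negative.*

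*Proof of Theorem 13.* Let $P_0=\{y:0\le2y\le1\}$, with objective $c_0(y)=y$. Define
$$P_\ell=\{(s,y^1,\dots,y^m):s\in Q,\ y^b\in s_{b,0}P_{\ell-1}\ \ \forall b\},$$
$$c_\ell(s,y)=\sum_{t=1}^NK_\ell^{\,t}\,u_t(s)+\sum_{b=1}^mc_{\ell-1}(y^b),$$
where $K_\ell$ is a large number chosen below.

*Sparsity.* By induction, each constraint is either homogeneous with at most four variables, or has right-hand side $1$ and at most two variables. Indeed, we impose $y^b\in s_{b,0}P_{\ell-1}$ by replacing each right-hand side $1$ by $s_{b,0}$. This is also correct when $s_{b,0}=0$, because $P_{\ell-1}$ is nonempty and bounded. By Lemma 14 and induction, $P_\ell$ lies in the unit cube, contains $0$, and has value $0$ at every integral point.

*Confounding vertices.* Every point of $P_\ell$ has the form $(s,s_{1,0}w^1,\dots,s_{m,0}w^m)$ with $w^b\in P_{\ell-1}$. This expression is affine in $s$ for fixed $w$, and affine in $w$ for fixed $s$. So every vertex has this form with $s$ a vertex of $Q$ and each $w^b$ a vertex of $P_{\ell-1}$.

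Choose $K_\ell$ so large that all vertices whose last nonzero $u_t$ is negative have negative value. By Lemma 14, a confounding vertex then has $s=f_b$ or $s=p_t$. In the first case $w^b$ is confounding and the other $y^{b'}$ vanish. In the second case all $y^b$ vanish. The number $M_\ell$ of confounding vertices and the number $n_\ell$ of variables therefore satisfy
$$M_\ell\le mM_{\ell-1}+N,\qquad n_\ell=mn_{\ell-1}+m(N+1),\qquad M_0=n_0=1.$$
Since $N+1\le2^m$, we get $M_\ell\le n_\ell\le2^{m+1}m^\ell$.

*Depth.* Divide the variables of $P_\ell$ into $m$ groups, with group $b$ consisting of $y^b$ and all $s_{b,t}$. The points with $s=f_b$ form a copy of $P_{\ell-1}$ with the same objective, and they vanish outside group $b$. By induction, each copy contains a point of positive value.

In an exact tree for $P_\ell$, follow the label $0$ for $m-1$ steps. Some group $b$ remains untouched, so its copy of $P_{\ell-1}$ survives and the walk cannot meet a leaf. In the subtree reached, resolve every branching outside $y^b$ according to that variable's constant 0-1 value on the copy. What remains is an exact tree for $P_{\ell-1}$. Hence $P_\ell$ has depth at least $(m-1)\ell$.

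Take $\ell=\lfloor m/\log_2m\rfloor$. Then $n=n_\ell\le2^{2m+1}$, and the depth is $\Omega(m^2/\log m)=\Omega(\log^2n/\log\log n)$. ∎

*Proof of Lemma 14.* Since $(1-\eta)^N\ge\frac12$, the first line of (7) gives

$$0\le s_{b,t}\le2s_{b,N}.\tag{8}$$

In particular $s_{b,N}\le1$, by the last line of (7). If $b\in A_t$, choose another $b'\in A_t$. Then
$$-u_t\le\eta\,s_{b',t-1}\le2\eta\,s_{b',N}\le(1-s_{b,N})/N.$$
So each step of the sequence $s_{b,0},\dots,s_{b,N}$ decreases it by at most $(1-s_{b,N})/N$. This gives $s_{b,t}\le1$ for all $t$.

Let $I=\{b:s_{b,N}>0\}$. By (8), all coordinates with $b\notin I$ vanish. Thus $u_t=0$ unless $A_t\subseteq I$. If $|I|\le1$, then $u=0$ and $s$ lies on a segment from $0$ to some $f_b$. The only integral points or vertices on these segments are their endpoints. Every integral point has $|I|\le1$.

Now let $s$ be a vertex with $|I|\ge2$, say $I=A_t$. By the ordering of the sets, $u_{t'}=0$ for all $t'>t$. If $u_t<0$, we are done. Suppose $u_t\ge0$. We check that every inequality tight at $s$ is tight at $p_t$.

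- The inequalities in the first line of (7) that have $b\notin I$, or have index less than $t$, read $0\ge0$ at $p_t$.
- Those with $b\in I$ and index $t'\ge t$ are strict at $s$, because $s_{b,t'}=s_{b,N}>0$ and $s_{b,t'}\ge s_{b,t'-1}$.
- Since $|I|\ge2$, every $s_{b,N}$ is less than $1$. A tight inequality in the last line therefore has $b,b'\in I$, and so it is tight at $p_t$.

A vertex is determined by its tight constraints, so $s=p_t$. ∎
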